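# Random deep convolutional neural networks are stable and discriminative in an image deformation model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classification of $d\times d$ images that are deformations of two unknown templates is studied for convolutional networks whose inner weights are random and never trained. For a ReLU network with $L$ layers of Gaussian convolutions and max-pooling, of geometrically growing sizes, the distance between the outputs for two images is bounded from above and from below by powers of their elastic matching energy, with high probability and up to a small additive term. For fixed $L$ the network is stable under deformations with gradient below $d^{-1/L}$, up to logarithms. No other filter and pooling sizes improve this exponent without making the network blind.

Training only the outer weights by stochastic gradient descent then gives misclassification probability $m/n$ up to logarithmic factors. Here $m$ is a covering number of the deformation class in the Lipschitz seminorm at scale about $d^{-1/L}$. This requires that the classes stay separated by a fixed amount under small additional deformations, and that the deformed templates have Lipschitz constant at most $d$ divided by a power of a logarithm. For $\nu$-parameter affine classes, $m$ is about $d^{\nu/L}$ instead of $d^\nu$, even after composition with arbitrary deformations of gradient below that scale. A multiscale variant with cosine units reproduces the elastic energy up to a factor $d^{o(1)}$ and an additive error $d^{-3}$.

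*AMS classification:* Primary 62G05; secondary 68T07.

*Key words and phrases:* Convolutional neural networks, image deformation, max-pooling, metric embedding, random weights, stochastic gradient descent.

## 1. Introduction

### 1.1. Image deformation

We work in the model of Chen, Langer and Schmidt-Hieber (2024). There are two unknown templates $f_0,f_1:\mathbb R^2\to[0,\infty)$ and a class $\mathcal A$ of bijections of $\mathbb R^2$. An observation consists of a label $Y\in\{-1,1\}$ and the pixel values

$$X_{i,j}=\eta\, d^2\int_{[(i-1)/d,i/d]\times[(j-1)/d,j/d]} f_{(Y+1)/2}(A(\xi))\,d\xi\qquad(1\le i,j\le d),\tag{1}$$

where $A\in\mathcal A$ is a random deformation and $\eta>0$ is a random brightness. The law of $(Y,A,\eta)$ is arbitrary. From $n$ independent copies $(X_t,Y_t)$ of $(X,Y)$ we want to predict $Y$ from $X$.

### 1.2. Results in Chen, Langer and Schmidt-Hieber (2024) and Kohler and Sänger (2026)

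Both papers use a convolutional neural network (CNN) with one convolutional layer and global max-pooling. They measure $\mathcal A$ by the size of a net $\mathcal A_d$ of mesh $1/d$ in the supremum norm, modulo translations. This size is of order $d^\nu$ for a class with $\nu$ parameters, and exponential in a power of $d$ for nonparametric Lipschitz classes.

The first paper obtains the rate $\log n/n$ by empirical risk minimization, with a factor polynomial in $|\mathcal A_d|$. The second combines $K$ randomly initialized networks and trains them by stochastic gradient descent. It obtains $d^2|\mathcal A_d|/\sqrt n$ up to logarithms, provided $K$ is exponential in $d^2|\mathcal A_d|^2$. So many networks are used to ensure that some of them start next to a hand-made solution.

In the experiments of Kohler and Sänger (2026), freezing the inner weights changes very little, and the authors suggest that the representation is being guessed. This raises the question studied here: what does a guessed convolutional representation know about deformations?

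### 1.3. Main results

We show that a random deep CNN approximately measures an elastic distance between images, although nothing in it is adapted to $\mathcal A$. The elastic energy $\mathcal E(x,y)$ is the smallest sum of the squared grey value mismatch and the total variation of a displacement field that matches $x$ to $y$. Let $\Phi$ consist of $L$ layers of Gaussian convolution, ReLU and max-pooling, with $k\gtrsim\log d$ channels and the sizes given in Section 2.

**Stability and discriminability (Theorem 2).** For fixed $L$ and any two images, with high probability

$$\Big(\frac{(\mathcal E(x,y)-c\kappa)_+}{c\,k^2}\Big)^{2^L}\le\|\Phi(x)-\Phi(y)\|^2\le c\,\Big(\frac{d^{1/L}\,\mathcal E(x,y)}{\kappa}\Big)^{1/2}.$$

Here $\kappa$ is the ratio of pooling size to filter size, up to a factor 2, and $c$ depends only on $L$. The exponent $1/L$ is optimal over all filter and pooling sizes (Theorem 3).

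**Learning (Theorem 1).** Fix $L$. Assume that the classes keep a fixed $L^2$-distance under small additional deformations, and that the deformed templates have Lipschitz constant at most $d/\operatorname{polylog}$. Then training only the outer weights gives misclassification probability $m/n$ up to logarithms, and about $m$ random networks suffice. The covering number $m$ refers to the Lipschitz seminorm and to the scale $d^{-1/L}/\operatorname{polylog}$.

For $\nu$-parameter affine classes $m$ is about $d^{\nu/L}$. For the infinite-dimensional class of all deformations with gradient below this scale we have $m=1$, whereas $|\mathcal A_d|$ is exponentially large if $L\ge2$.

**Subpolynomial distortion (Theorem 4).** For a multiscale random network with cosine units and growing depth, the squared output distance equals $\mathcal E(x,y)$ with high probability, up to a factor $\exp(O(\sqrt{\log d\log\log d}))$ and an additive error $d^{-3}$.

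### 1.4. Discussion of related results

Stability of convolutional representations under deformations was established by Mallat (2012) for the scattering transform and by Bietti and Mairal (2019) for convolutional kernels. These are upper bounds, which a constant map also satisfies. Lower bounds are known for pooling layers (Bruna, Szlam and LeCun (2014)) and for max filters over finite groups (Cahill et al. (2025)). They refer to the Euclidean distance modulo a group. The same is true of Dirksen, Finke and Geuchen (2026), who interpolate data with a random first convolutional layer, at a cost given by a Euclidean covering number modulo translations. We are not aware of an earlier lower bound for a random CNN in terms of an elastic distance between images.

The good performance of random filters with pooling was observed by Jarrett et al. (2009) and studied by Saxe et al. (2011). Dai et al. (2020) found experimentally that an untrained max-pooling CNN approximates the edit distance between strings. Their bounds for a pooling step have an additive error proportional to the string length.

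The closest mathematical predecessor is the embedding of edit distance into $\ell_1$ by Ostrovsky and Rabani (2007). We take from it the idea of recursively comparing sets of shifted blocks, as well as the choice of scales and of depth in Theorem 4, which is a two-dimensional counterpart of their theorem. OpenAI (2026) shows that their distortion is optimal for strings, up to the constant in the exponent. We make no such claim for Theorem 4.

The new point in Theorem 2 is that ordinary Gaussian filters and max-pooling carry out the recursion by themselves. Max-pooling plays the role of min-wise hashing (Broder (1997)). The required anti-concentration inequality is of the type proved by Belloni, Fang and Shen (2024), and we give a short proof of the version we need.

The energy $\mathcal E$ is a discrete total variation optical flow functional, cf. Zach, Pock and Bischof (2007). Our local energies resemble the tree distance of Andoni, Krauthgamer and Onak (2010). Lemma 6 uses Lipschitz truncation as in Acerbi and Fusco (1984), and the cosine units are those of Rahimi and Recht (2007). The margin analysis of stochastic gradient descent is standard, cf. Ji and Telgarsky (2020).

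### 1.5. Notation

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the maximum norm on $\mathbb R^2$, and $e_1,e_2$ for the unit vectors. We set $Q(r)=\{p\in\mathbb Z^2:|p|\le r\}$, $\sigma(z)=z_+$ and $T_tz=\max\{-t,\min\{t,z\}\}$. The arithmetic mean over a finite set is denoted by $\operatorname{Av}$.

For $\rho<1$, $\mathcal B_\rho$ is the set of all $B:\mathbb R^2\to\mathbb R^2$ such that $B-\mathrm{id}$ is $\rho$-Lipschitz with respect to $|\cdot|$. These maps are homeomorphisms, and they include all translations. The constants $c_1,c_2,\dots$ are absolute. In the proofs, $c$ is an absolute constant that may change from line to line.

### 1.6. Outline

Section 2 defines the classifier, Section 3 states the results, and Section 4 proves Theorems 1 and 2. The appendix contains the remaining proofs.

## 2. Definition of the estimate

Let $N$ be the power of two with $3d\le N<6d$ and let $\mathbb T=(\mathbb Z/N\mathbb Z)^2$. An *image* is a map $x:\mathbb T\to[0,1]$, which we also view as a periodic function on $\mathbb Z^2$. We turn $X$ into an image $\bar X$ by dividing by its largest entry and setting all pixels outside $\{1,\dots,d\}^2$ to zero.

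The network has $L$ layers with $k$ channels, filter radii $h_\ell$ and pooling radii $s_\ell$. Starting from $F_0=x$, put

$$a_\ell(u)=\frac{\big(F_{\ell-1}(u+p)\big)_{p\in Q(h_\ell)}}{2h_\ell+1},\qquad F_{\ell,j}(u)=\frac1{\sqrt k}\max_{q\in Q(s_\ell)}\sigma\big(\langle w_{\ell,j},a_\ell(u+q)\rangle\big)\tag{2}$$

for $\ell=1,\dots,L$ and $j=1,\dots,k$. All entries of the filters $w_{\ell,j}$ are independent $N(0,1/k)$ variables. This is a CNN with circular padding, stride one and no biases, so the normalizing factors only rescale the output. For a parameter $\kappa\in(0,1]$ we choose

$$r_\ell=\lceil N^{\ell/L}\rceil,\qquad h_\ell=2r_\ell,\qquad s_\ell=\lfloor\kappa r_\ell\rfloor\ \ (\ell<L),\qquad s_L=N.\tag{3}$$

The last pooling is global, so $\Phi(x)=F_L(u)\in\mathbb R^k$ does not depend on $u$.

For a parameter $\gamma\in(0,1]$, let $\beta$ be the smallest odd integer with $\beta\ge k/\sqrt\gamma+1$. We add one random output neuron,

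$$f_\vartheta(x)=\sqrt{k/\gamma}\,\langle g,\Phi(x)\rangle+b,\tag{4}$$

where $g$ is standard normal and $b$ is uniform on $[-\beta,\beta]$. The vector $\vartheta$ collects the filters, $g$ and $b$, which are independent.

We draw $K$ independent copies $\vartheta_1,\dots,\vartheta_K$, independently of the data, and never change them. Set

$$f_{\mathbf w}(x)=\sum_{j=1}^Kw_j\,T_1f_{\vartheta_j}(x),\qquad\varphi(z)=\log(1+e^{-z}).$$

The outer weights start at $\mathbf w^{(0)}=0$ and are learned in one pass through the data:

$$\mathbf w^{(t)}=\mathbf w^{(t-1)}-\frac1K\nabla_{\mathbf w}\varphi\big(Y_tf_{\mathbf w^{(t-1)}}(\bar X_t)\big),\qquad\hat{\mathbf w}=\frac1n\sum_{t=0}^{n-1}\mathbf w^{(t)}.\tag{5}$$

The classifier is $\hat C_n(X)=\operatorname{sign}f_{\hat{\mathbf w}}(\bar X)$.

## 3. Main results

### 3.1. Rate of convergence

Because of the brightness factor we may normalize the templates.

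**Assumption 1.** *We have $\max f_0=\max f_1=1$. For every $A\in\mathcal A$, the functions $f_0\circ A$ and $f_1\circ A$ are supported in $[0,1]^2$ and are $C_{\rm Lip}$-Lipschitz with respect to $|\cdot|$.*

The classes have to stay apart under small additional deformations.

**Assumption 2.** *For some $\rho\in(0,1/2]$ and $D\in(0,1]$,*

$$\|f_0\circ A-f_1\circ A'\circ B\|_{L^2(\mathbb R^2)}\ge D\qquad\text{for all }A,A'\in\mathcal A,\ B\in\mathcal B_\rho.$$

The last assumption replaces the net $\mathcal A_d$.

**Assumption 3.** *There are $A_1,\dots,A_m\in\mathcal A$ such that every $A\in\mathcal A$ equals $A_j\circ B$ for some $j$ and some $B\in\mathcal B_\tau$.*

**Theorem 1.** *Let $n\ge2$, $1\le L\le\log_2d$ and $k\ge c_3\log(md)$, and set*

$$\kappa=\frac{\rho D^2}{c_4\,4^Lk^2},\qquad\gamma=\kappa^{2^L},\qquad\tau=\gamma^4d^{-1/L}.$$

*Suppose that Assumptions 1–3 hold with this $\tau$, that $C_{\rm Lip}\le\gamma d$, and that $K\ge c_5\,m\,k^2(\log n)/\gamma$. Then*

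$$\mathbf P\{\hat C_n(X)\ne Y\}\le c_6\cdot\frac{m\,k^2\,(\log n)^2}{\gamma\,n}.\tag{6}$$

**Remark 1.** Fix $L$, $\rho$ and $D$, and take $k$ of order $\log d$. Then $1/\gamma$ is of the order of a power of $\log d$. Suppose that every $A\in\mathcal A$ is the composition of an affine map and an arbitrary element of $\mathcal B_{\tau/8}$. Suppose also that the linear parts lie in a fixed compact, smoothly parametrized $\nu$-dimensional family of invertible matrices. Discretizing only the linear parts gives

$$m=O(\tau^{-\nu})=O\big(d^{\nu/L}\operatorname{polylog}d\big).$$

The elements of $\mathcal B_{\tau/8}$ may move pixels against each other by $d^{1-1/L}/\operatorname{polylog}d$ positions. A net of mesh $1/d$ for them has $\exp(\Omega(\tau^2d^2))$ elements when $L\ge2$, so bounds in terms of $|\mathcal A_d|$ are void for polynomial $n$.

**Remark 2.** The theorem is meant for images with fine detail. If $C_{\rm Lip}$ and $D$ are both constant, a Euclidean covering at scale $D$ already has a size that does not depend on $d$. The price for covering at the coarse scale $\tau$ is the extra map $B$ in Assumption 2, which the earlier separation condition does not contain, and the power $2^L$ of $D$. Theorem 4 removes this power.

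### 3.2. Stability and discriminability

The results of this subsection and Theorem 4 a) hold for every power of two $N\ge2$. For images $x,y$ and a displacement field $\phi:\mathbb T\to\mathbb Z^2$ put

$$\operatorname{err}(x,y,\phi)=\operatorname*{Av}_{u\in\mathbb T}\big(x(u)-y(u+\phi(u))\big)^2,\qquad\operatorname{tv}(\phi)=\operatorname*{Av}_{u\in\mathbb T}\sum_{i=1}^2|\phi(u+e_i)-\phi(u)|.$$

The elastic energy is

$$\mathcal E(x,y)=\min_\phi\{\operatorname{err}(x,y,\phi)+\operatorname{tv}(\phi)\}\in[0,1].$$

**Theorem 2.** *Let $1\le L\le\log_2N$ and $k\ge c_1\log N$, and define $\Phi$ by (2) and (3). For any two images $x,y$, the following holds with probability at least $1-e^{-c_2k}$. We have $\|\Phi(x)\|,\|\Phi(y)\|\le1$,*

$$\|\Phi(x)-\Phi(y)\|^2\le c_7\,6^L\Big(\operatorname{err}(x,y,\phi)+\sqrt{N^{1/L}\operatorname{tv}(\phi)/\kappa}\Big)\quad\text{for all }\phi,\tag{7}$$

*and*

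$$\mathcal E(x,y)\le c_7\,4^L\Big(\kappa+k^2\,\|\Phi(x)-\Phi(y)\|^{2^{1-L}}\Big).\tag{8}$$

Fix $L$ and a small $\kappa$, and let $k$ be of order $\log N$. Pairs with $\mathcal E\ge1/2$ then have output distance at least $1/\operatorname{polylog}N$. Pairs with $\mathcal E\le N^{-1/L-\varepsilon}$ have polynomially small output distance. The next theorem shows that the exponent $1/L$ cannot be improved.

**Theorem 3.** *Let $N\ge576^L$ and $k\ge c_1\log N$. Define $\Phi$ by (2) with arbitrary integer radii $h_\ell,s_\ell\ge0$ such that $s_L\ge N/2$. Then at least one of the following holds.*

*a) There are images with $\mathcal E(x,y)\ge1/2$ and $\Phi(x)=\Phi(y)$ for all values of the weights.*

*b) There are images with $\mathcal E(x,y)\le576N^{-1/L}$ such that $\|\Phi(x)-\Phi(y)\|^2\ge(c_8k)^{-2^{L+1}}$ with probability at least $1-2e^{-c_2k}$.*

Theorem 3 concerns output distances. It is not a lower bound on the sample size.

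### 3.3. A multiscale network

We now let every layer work at the scales $i=1,\dots,J$, where $J=3\log_2N$. Keep $r_\ell$, $h_\ell$ and the definition of $a_\ell$, and put $n_i=\lfloor2^{-i}r_\ell\rfloor$. In layer $\ell$ compute

$$H_i(u)=\frac1{\sqrt k}\Big(\cos\big(2^{i/2}\langle g_{i,j},a_\ell(u)\rangle+b_{i,j}\big)\Big)_{j\le k},\qquad M_{i,j,s}(u)=\max_{q\in Q(s)}\sigma\big(\langle w_{i,j},H_i(u+q)\rangle\big),$$

$$F_\ell(u)=\Big(\sqrt{\frac{2^{-i}}{k(n_i+1)}}\;M_{i,j,s}(u)\Big)_{i\le J,\ j\le k,\ n_i\le s\le2n_i}.$$

The $g_{i,j}$ are standard normal, the $b_{i,j}$ are uniform on $[0,2\pi]$, and the $w_{i,j}$ are $N(0,I/k)$. They are independent and drawn anew in each layer. In the last layer every window $Q(s)$ is replaced by $Q(N)$. We call the output $\Psi(x)$.

**Theorem 4.** *Let $1\le L\le\log_2N$, $k\ge c_1\log N$ and $\Gamma=(c_9k^2)^L$.*

*a) For any two images, with probability at least $1-e^{-c_2k}$ we have $\|\Psi(x)\|,\|\Psi(y)\|\le1$ and, for all $\phi$,*

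$$\frac{\mathcal E(x,y)}{\Gamma}-N^{-3}\le\|\Psi(x)-\Psi(y)\|^2\le\Gamma\big(\operatorname{err}(x,y,\phi)+N^{1/L}\operatorname{tv}(\phi)\big).$$

*b) Theorem 1 remains true if $\Phi$ is replaced by $\Psi$, the parameters by $\gamma=\rho D^2/\Gamma^2$ and $\tau=\gamma\,\Gamma^{-2}d^{-1/L}$, and the Lipschitz condition by $C_{\rm Lip}\le d\sqrt\gamma/\Gamma$.*

For $k$ of order $\log N$ and $L$ of order $\sqrt{\log N/\log\log N}$, both $\Gamma$ and $N^{1/L}$ are $\exp(O(\sqrt{\log N\log\log N}))$. For fixed $\rho$ and $D$, the classes of Remark 1 are then learned from $d^{o(1)}$ images with $d^{o(1)}$ trained weights, provided $C_{\rm Lip}\le d^{1-\varepsilon}$.

## 4. Proofs

### 4.1. A general result

The next theorem reduces learning to a statement about pairs of images. It is proved in Appendix A.

**Theorem 5.** *Let $\Phi$ be any random map from images into a Euclidean space, and define $\hat C_n$ by (4) and (5), where $n\ge2$. Let $(\bar X,Y)$ take its values in a set $\mathcal S$ that is partitioned into at most $2m$ cells with constant label. Let $\delta+e^{-k/2}\le10^{-4}/m$. Assume that, for all $(x,y),(x',y')\in\mathcal S$, each of the following holds with probability at least $1-\delta$:*

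1. *$\|\Phi(x)\|\le1$;*
2. *$\|\Phi(x)-\Phi(x')\|^2\ge\gamma$, if $y\ne y'$;*
3. *$\|\Phi(x)-\Phi(x')\|^2\le\gamma/k$, if the two points lie in the same cell.*

*If $K\ge c_5mk^2(\log n)/\gamma$, then (6) holds.*

### 4.2. A single random layer

**Lemma 1.** *Let $U,V$ be nonempty finite sets of vectors with $\|a-a'\|^2\ge p>0$ for all $a\in U$, $a'\in V$. For a standard normal vector $g$ put $h_U=\max_{a\in U}\langle g,a\rangle$, define $h_V$ likewise, and let $W=\mathbf E\max_{a\in U\cup V}|\langle g,a\rangle|$. Then, for all $t>0$,*

$$\mathbf P\{|h_U-h_V|<t\}\le4tW/p.$$

**Proof.** Put $h_U^\lambda(g)=\lambda^{-1}\log\sum_{a\in U}e^{\lambda\langle g,a\rangle}$ and $H=h_U^\lambda-h_V^\lambda$. The function $h_U^\lambda$ is smooth and convex, and its gradient lies in the convex hull of $U$. So its Laplacian is nonnegative, and Gaussian integration by parts gives

$$\mathbf E\operatorname{Lap}h_U^\lambda=\mathbf E\langle g,\nabla h_U^\lambda\rangle\le W.$$

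The same holds for $V$. A second integration by parts yields

$$\mathbf E\big[1_{\{|H|<t\}}\|\nabla H\|^2\big]=\mathbf E\big[T_t(H)\big(\langle g,\nabla H\rangle-\operatorname{Lap}H\big)\big]\le t\,(2W+2W).$$

Both maximizers are almost surely unique. Hence, as $\lambda\to\infty$, $H\to h_U-h_V$ and $\nabla H\to a-a'$ for some $a\in U$, $a'\in V$. Fatou's lemma gives the claim. □

**Lemma 2.** *Let $S$ be a set of at most $2N^2$ vectors in the unit ball, let $k\ge2\log(4N^2)$, and let $w_1,\dots,w_k$ be independent $N(0,I/k)$ vectors.*

*a) With probability at least $1-8kN^4e^{-k/2}$, we have $|\langle w_j,a\rangle|\le1$ and $|\langle w_j,a-a'\rangle|\le\|a-a'\|$ for all $j$ and all $a,a'\in S$.*

*b) Let $U,V\subseteq S$ be nonempty and $p=\min_{a\in U,a'\in V}\|a-a'\|^2$. With probability at least $1-e^{-k/32}$,*

$$\operatorname*{Av}_{j\le k}\Big(\max_{a\in U}\sigma(\langle w_j,a\rangle)-\max_{a\in V}\sigma(\langle w_j,a\rangle)\Big)^2\ge\Big(\frac p{91k}\Big)^2.$$

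**Proof.** Part a) follows from the Gaussian tail bound and a union bound.

For b) assume $p>0$, and put $g=\sqrt k\,w_j$ and $t=p/(32\sqrt k)$. Since $W\le\sqrt{2\log(4N^2)}\le\sqrt k$, Lemma 1 gives $\mathbf P\{|h_U-h_V|<t\}\le1/8$. Some vector in $U\cup V$ has norm at least $\sqrt p/2$, and $p\le4$. Therefore

$$\mathbf P\{\max(h_U,h_V)<t\}\le\frac12+\frac{2t}{\sqrt{2\pi p}}\le\frac58.$$

Outside these two events we have $|\sigma(h_U)-\sigma(h_V)|\ge t$, so this inequality has probability at least $1/4$. By Hoeffding's inequality it holds for at least $k/8$ indices $j$, except with probability $e^{-k/32}$. The average is then at least $t^2/(8k)\ge(p/91k)^2$. □

For two images $x,y$ with feature maps $F^x_\ell,F^y_\ell$ write

$$\Delta_\ell(u,v)=\|F_\ell^x(u)-F_\ell^y(v)\|^2,$$

$$P_\ell(u,v)=\|a^x_\ell(u)-a_\ell^y(v)\|^2=\operatorname*{Av}_{p\in Q(h_\ell)}\Delta_{\ell-1}(u+p,v+p).$$

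Consider the network (2) with arbitrary radii. Apply Lemma 2 layer by layer, conditionally on the earlier layers, with $S=\{a^x_\ell(u),a^y_\ell(u):u\in\mathbb T\}$. Part a) keeps the next set $S$ in the unit ball. Part b) is used for the $N^4$ pairs of pooling windows.

If $k\ge c_1\log N$ and $L\le\log_2N$, then with probability at least $1-e^{-c_2k}$ we have, for all $\ell,j,u,v$,

$$0\le\sqrt k\,F^x_{\ell,j}(u)\le1,\qquad0\le\sqrt k\,F^y_{\ell,j}(u)\le1,\tag{9}$$

$$\Delta_\ell(u,v)\le\max_{q\in Q(s_\ell)}P_\ell(u+q,v+q),\tag{10}$$

$$\min_{q,q'\in Q(s_\ell)}P_\ell(u+q,v+q')\le91k\sqrt{\Delta_\ell(u,v)}.\tag{11}$$

The rest of the proof of Theorem 2 is deterministic.

### 4.3. Stability

From now on $h_\ell=2r_\ell$ and $r_0=1$. Note that $r_\ell\le2N^{1/L}r_{\ell-1}$. For a displacement field $\phi$ put

$$S_\ell=\operatorname*{Av}_{u\in\mathbb T}\Delta_\ell(u,u+\phi(u)).$$

Then $S_0=\operatorname{err}(x,y,\phi)$, and $S_L$ is the squared distance of the outputs.

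**Lemma 3.** *Suppose that $\Delta_\ell(u,v)\le\Lambda\max_{q\in Q(r_\ell)}P_\ell(u+q,v+q)$ for all $u,v$. Then $S_\ell\le6\Lambda(S_{\ell-1}+R_\ell)$, where*

$$R_\ell=\operatorname*{Av}_{u\in\mathbb T}\operatorname*{Av}_{p\in Q(3r_\ell)}\big\|F^y_{\ell-1}(u+p+\phi(u+p))-F^y_{\ell-1}(u+p+\phi(u))\big\|^2.$$

*Moreover, $\operatorname{Av}_u|\phi(u+p)-\phi(u)|\le3r_\ell\operatorname{tv}(\phi)$ for $p\in Q(3r_\ell)$.*

**Proof.** We have $q+Q(2r_\ell)\subseteq Q(3r_\ell)$, and the larger square has at most three times as many points. Hence

$$\Delta_\ell(u,v)\le3\Lambda\operatorname*{Av}_{p\in Q(3r_\ell)}\Delta_{\ell-1}(u+p,v+p).$$

Take $v=u+\phi(u)$, add and subtract $F^y_{\ell-1}(u+p+\phi(u+p))$, and average over $u$. The last claim follows by summing the increments of $\phi$ along a lattice path from $u$ to $u+p$. □

The next lemma shows that a max-pooled function changes slowly on average, whatever its input.

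**Lemma 4.** *Let $G:\mathbb Z^2\to[0,1]$ and $M_s(v)=\max_{q\in Q(s)}G(v+q)$. For every lattice square $W$ of side $R\ge2s+1$ and every integer $t\ge0$,*

$$\operatorname*{Av}_{v\in W}\max_{e\in Q(t)}|M_s(v+e)-M_s(v)|\le\frac{24t}{2s+1}.$$

**Proof.** We may assume $t\le(2s+1)/4$, so that $t\le s$. The maximum is at most $M_{s+t}(v)-M_{s-t}(v)$. By integrating over levels, it suffices to bound the proportion of $W$ that lies in $\{M_{s+t}>\theta\}\setminus\{M_{s-t}>\theta\}$.

The set $\{M_{s-t}>\theta\}$ is a union of squares of side at least $(2s+1)/2$. So any $R$ consecutive points of a row contain at most $3R/(2s+1)$ right ends of its runs, and at most as many left ends. Dilating it horizontally by $2t$ therefore adds at most $12tR/(2s+1)$ points in each row of $W$. The result is again a union of such squares. A vertical dilation by $2t$ adds at most the same number in each column, and it produces $\{M_{s+t}>\theta\}$. □

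### 4.4. Discriminability

For a finitely supported $\psi:\mathbb Z^2\to\mathbb Z^2$ let $V(\psi)=\sum_z\sum_{i=1}^2|\psi(z+e_i)-\psi(z)|$. If $W$ is a rectangle, then

$$V(\psi1_W)\le V(\psi).\tag{12}$$

Indeed, in each row and column, a jump created at an end of $W$ is at most the variation of $\psi$ on the discarded half-line.

Define the local energy

$$\mathcal E_\ell(u,v)=\frac1{(2r_\ell+1)^2}\min_\psi\Big\{\sum_{z\in Q(r_\ell)}\big(x(u+z)-y(v+z+\psi(z))\big)^2+V(\psi)\Big\},$$

where $\psi$ vanishes outside $Q(r_\ell)$. Its relaxation is

$$\tilde{\mathcal E}_\ell(u,v)=\min_{q,q'\in\mathbb Z^2}\Big\{\mathcal E_\ell(u+q,v+q')+\frac{5\max(|q|,|q'|)}{r_\ell}\Big\}.$$

Both quantities are at most 1.

**Lemma 5.** *For all $u,v$ we have $\mathcal E_1(u,v)\le4P_1(u,v)$, $\mathcal E(x,y)\le9\,\mathcal E_L(u,v)$, and*

$$\mathcal E_{\ell+1}(u,v)\le4\operatorname*{Av}_{p\in Q(2r_{\ell+1})}\tilde{\mathcal E}_\ell(u+p,v+p)\qquad(1\le\ell<L).$$

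**Proof.** For the first bound take $\psi=0$.

For the second, let $\psi$ be optimal and $W=\{0,\dots,N-1\}^2$. Put $\phi(u+z)=v-u+\psi(z)$ for $z\in W$. The triangle inequality on the edges that wrap around the torus and (12) give $N^2\operatorname{tv}(\phi)\le V(\psi1_W)\le V(\psi)$. It remains to use $(2N+1)^2\le9N^2$.

For the third bound write $r=r_\ell$ and $R=r_{\ell+1}$. Given $p\in Q(R+r)$, let $q,q'$ and $\psi$ attain $\tilde{\mathcal E}_\ell(u+p,v+p)$, and let $s=\max(|q|,|q'|)$. Define

$$\psi_p(p+q+z)=q'-q+\psi(z)\qquad(z\in Q(r)),$$

and $\psi_p=0$ elsewhere. Then $V(\psi_p)\le V(\psi)+8s(2r+1)$. On $p+q+Q(r)$, the field $\psi_p$ matches the same pairs of pixels as $\psi$.

Restrict $\psi_p$ to the tile $(p+Q(r))\cap Q(R)$. At most $2s(2r+1)$ pixels of the tile lie outside $p+q+Q(r)$, and each of them costs at most 1. By (12), the mismatch on the tile plus the variation of the restricted field is at most $(2r+1)^2\tilde{\mathcal E}_\ell(u+p,v+p)$.

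The tiles whose centres lie in one coset of $(2r+1)\mathbb Z^2$ partition $Q(R)$. The sum of their fields is admissible for $\mathcal E_{\ell+1}(u,v)$. Averaging over the $(2r+1)^2$ cosets gives

$$(2R+1)^2\,\mathcal E_{\ell+1}(u,v)\le\sum_{p\in Q(R+r)}\tilde{\mathcal E}_\ell(u+p,v+p).$$

Finally, $Q(R+r)\subseteq Q(2R)$ and $(4R+1)^2\le4(2R+1)^2$. □

### 4.5. Proof of Theorem 2

We work on the event where (9)–(11) hold. The norm bounds follow from (9).

In the *first step* we prove (7). By (10), Lemma 3 applies with $\Lambda=1$. Put $s_0=0$ and $s=s_{\ell-1}$. Each channel of $F^y_{\ell-1}$ is, up to its normalization, a function $M_s$ as in Lemma 4.

Split $R_\ell$ according to whether $|\phi(u+p)-\phi(u)|\le t$. In the first case use Lemma 4 on the square $u+\phi(u)+Q(3r_\ell)$. In the second case use Markov's inequality. For every integer $t\ge0$ this gives

$$R_\ell\le\frac{24t}{2s+1}+\frac{3r_\ell\operatorname{tv}(\phi)}{t+1}.$$

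Choose $t=\lfloor\sqrt{(2s+1)r_\ell\operatorname{tv}(\phi)}\rfloor$. Since $2s+1\ge\kappa r_{\ell-1}$, we get

$$R_\ell\le27\sqrt{2N^{1/L}\operatorname{tv}(\phi)/\kappa}.$$

Iterating $S_\ell\le6(S_{\ell-1}+R_\ell)$ proves (7).

In the *second step* we prove (8). We show by induction that

$$\mathcal E_\ell(u,v)\le4^\ell\Big(\tfrac53(1-4^{1-\ell})\,\kappa+(91k)^{2-2^{2-\ell}}P_\ell(u,v)^{2^{1-\ell}}\Big).\tag{13}$$

For $\ell=1$ this is the first bound of Lemma 5. If (13) holds for some $\ell<L$, we use the shifts provided by (11), which satisfy $|q|,|q'|\le\kappa r_\ell$. This gives

$$\tilde{\mathcal E}_\ell(u,v)\le5\kappa+4^\ell\Big(\tfrac53(1-4^{1-\ell})\,\kappa+(91k)^{2-2^{1-\ell}}\Delta_\ell(u,v)^{2^{-\ell}}\Big).$$

Lemma 5 and Jensen's inequality now yield (13) for $\ell+1$.

Finally, choose $u,v$ that minimize $P_L$, and apply (11) once more. We obtain

$$\mathcal E(x,y)\le9\cdot4^L\big(2\kappa+(91k)^2\Delta_L^{2^{-L}}\big),$$

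where $\Delta_L=\|\Phi(x)-\Phi(y)\|^2$. This is (8). □

### 4.6. From deformations to the elastic energy

Put $\epsilon=C_{\rm Lip}/d$ and $\Pi=N/d\in[3,6)$. For a deformed template $g$ let $x_g$ be the image obtained from (1) and the preprocessing. It does not depend on $\eta$. Let $g^\circ=\sum_{z\in\mathbb Z^2}g(\cdot+\Pi z)$, which is again $C_{\rm Lip}$-Lipschitz.

Each pixel average differs by at most $\epsilon$ from the values of $g$ on that pixel, and the largest average lies in $[1-\epsilon,1]$. Hence

$$|x_g(u)-g^\circ(\xi)|\le2\epsilon\qquad\text{for }\xi\in(u+[-1,0]^2)/d.\tag{14}$$

**Lemma 6.** *Let Assumption 1 hold.*

*a) Let $g$ and $g'$ be deformed templates with $g=g'\circ B$, where $B\in\mathcal B_\tau$ and $\tau\le1/5$. Then some $\phi$ satisfies $\operatorname{err}(x_g,x_{g'},\phi)\le25\epsilon^2$ and $\operatorname{tv}(\phi)\le8\tau$.*

*b) Let Assumption 2 hold, let $\epsilon\le D/72$, and let $g_0=f_0\circ A$ and $g_1=f_1\circ A'$ with $A,A'\in\mathcal A$. Then $\mathcal E(x_{g_0},x_{g_1})\ge\rho D^2/288$.*

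**Proof.** a) Represent $\mathbb T$ by $\Omega=\{-d,\dots,N-d-1\}^2$, and let $\xi=u/d$ with $u\in\Omega$. Suppose that $g'(B(\xi)+\Pi z)\ne0$ for some $z\ne0$. Then $B(\xi)+\Pi z=B(\xi')$ with $\xi'\in[0,1]^2$. This would give

$$\Pi\le(1+\tau)|\xi-\xi'|\le(1+\tau)(\Pi-1)<\Pi,$$

which is impossible. Hence $(g')^\circ(B(\xi))=g(\xi)=g^\circ(\xi)$.

Let $\zeta$ be uniform on $[0,1]^2$, and put $\phi(u)=\lfloor d\,B(u/d)-u+\zeta\rfloor$ coordinatewise. By (14), $|x_g(u)-x_{g'}(u+\phi(u))|\le5\epsilon$. For $u,v\in\Omega$ we have $\mathbf E|\phi(u)-\phi(v)|\le2\tau|u-v|$. Summing over the interior edges and the $2N$ wrapping edges gives $\mathbf E\operatorname{tv}(\phi)\le8\tau$. So some value of $\zeta$ works.

b) Let $\phi$ be optimal, and abbreviate its two costs by $\operatorname{err}$ and $\operatorname{tv}$. Call $u\in\mathbb Z^2$ *good* if $|\phi(u+te_i)-\phi(u)|\le\rho|t|/2$ for all $t\in\mathbb Z$ and $i=1,2$. Passing through the corner $(v_1,u_2)$ shows that $|\phi(u)-\phi(v)|\le\rho|u-v|$ for good $u,v$.

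Consider the points of one row that violate the condition for $i=1$ and some $t>0$. Scanning from left to right covers them by disjoint intervals $[u,u+t)$ of bounded length, each carrying variation more than $\rho t/2$. The same applies in the other three directions. So the proportion of points that are not good is at most $4\operatorname{tv}/\rho$. If no point is good, then $\operatorname{tv}\ge\rho/4$ and we are done.

Otherwise put $\tilde\phi_i(\xi)=\inf_{u\text{ good}}\{\phi_i(u)+\rho|\xi-u|\}$ for $i=1,2$. The field $\tilde\phi$ is periodic and $\rho$-Lipschitz, and it agrees with $\phi$ at good points. Thus $B(\xi)=\xi+\tilde\phi(d\xi)/d$ belongs to $\mathcal B_\rho$ and commutes with translations by $\Pi\mathbb Z^2$. On the pixel of a good point $u$, (14) gives

$$|g_0^\circ-g_1^\circ\circ B|\le|x_{g_0}(u)-x_{g_1}(u+\phi(u))|+6\epsilon.$$

Therefore

$$I:=\int_{[0,\Pi]^2}(g_0^\circ-g_1^\circ\circ B)^2\le36\,\big(2\operatorname{err}+72\epsilon^2+4\operatorname{tv}/\rho\big)\le\frac{144}\rho\,\mathcal E(x_{g_0},x_{g_1})+\frac{D^2}2.$$

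The set $B([0,1]^2)$ has diameter at most $3/2<\Pi-1$. It therefore meets at most one of the squares $[0,1]^2+\Pi z$. After subtracting $\Pi z$ from $B$, we may assume that it meets none with $z\ne0$.

Now $g_1^\circ\circ B$ is the sum of the disjointly supported translates of $g_1\circ B$, and only $g_1\circ B$ itself overlaps $g_0$. Expanding the square gives $I=\|g_0-g_1\circ B\|^2_{L^2(\mathbb R^2)}\ge D^2$. □

### 4.7. Proof of Theorem 1

We verify the assumptions of Theorem 5 with $\delta=2e^{-c_2k}$. For large $c_3$, the conditions on $k$ in Theorems 2 and 5 hold. We group the labelled images into at most $2m$ cells according to their label and the index $j$ in Assumption 3. Condition 1 is part of Theorem 2.

We have $\epsilon\le\gamma\le D/72$. For images with different labels, Lemma 6 b) gives $\mathcal E\ge\rho D^2/288$. If their squared output distance were below $\gamma=\kappa^{2^L}$, then (8) would give

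$$\mathcal E\le2c_74^Lk^2\kappa=2c_7\rho D^2/c_4.$$

This is impossible for large $c_4$, which proves condition 2.

Two images in the same cell can both be compared with the image of the template deformed by $A_j$. By Lemma 6 a), (7) and the triangle inequality, their squared output distance is at most

$$4c_76^L\big(25\gamma^2+\sqrt{48\gamma^4/\kappa}\big)\le c\,6^L\gamma^{7/4},$$

because $\kappa\ge\sqrt\gamma$. Since $\gamma^{3/4}\le\kappa^{3/2}\le c_4^{-3/2}8^{-L}k^{-3}$, this is at most $\gamma/k$ for large $c_4$. This proves condition 3. □

## A. Proof of Theorem 5

In the *first step* we bound a margin. Let $(x_j,y_j)\in\mathcal S$ be finitely many points, with weights $\alpha_j\ge0$ that sum to one. Put $G(\vartheta)=\sum_j\alpha_jy_jT_1f_\vartheta(x_j)$. We show

$$\mathbf E\,G^2\ge1/V,\qquad\text{where }V=\pi^4\beta^2m\le400\,mk^2/\gamma.\tag{15}$$

Let $z_j=f_\vartheta(x_j)-b$ and

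$$\chi(z)=\frac{\mathrm i\pi^2}8\int_{-\beta}^\beta T_1(z+b)\,e^{-\mathrm i\pi b/2}\,db.$$

Integration by parts gives $|\chi|\le\pi$. Since $\beta$ is odd, it also gives $\chi(z)=e^{\mathrm i\pi z/2}$ for $|z|\le\beta-1$. The Cauchy–Schwarz inequality with respect to $b$ yields

$$\mathbf E\,G^2\ge\Big(\frac4{\pi^2\beta}\Big)^2\,\mathbf E\Big|\sum_j\alpha_jy_j\chi(z_j)\Big|^2.$$

By condition 1, $\mathbf P\{|z_j|>\beta-1\}\le\delta+2e^{-k/2}$. Replacing $\chi(z_j)$ by $e^{\mathrm i\pi z_j/2}$ therefore changes the $L^2$-norm of the sum by at most

$$(\pi+1)(\delta+2e^{-k/2})^{1/2}\le\frac1{12\sqrt m}.$$

Integrating over $g$ gives

$$\mathbf E\Big|\sum_j\alpha_jy_je^{\mathrm i\pi z_j/2}\Big|^2=\sum_{j,j'}\alpha_j\alpha_{j'}y_jy_{j'}\,\mathbf E\exp\Big(-\frac{\pi^2k}{8\gamma}\|\Phi(x_j)-\Phi(x_{j'})\|^2\Big).$$

All expectations on the right are nonnegative. Within a cell they are at least $(1-\delta)e^{-\pi^2/8}\ge1/4$. For different labels they are at most $\delta+e^{-k}$. The squares of the total weights of the cells sum to at least $1/(2m)$. So the double sum is at least $1/(8m)-\delta-e^{-k}\ge1/(9m)$. Since $\frac13-\frac1{12}=\frac14$, (15) follows.

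In the *second step* we construct good outer weights. Let $\mu$ be the element of smallest norm in the closed convex hull, in $L^2$, of the functions $\vartheta\mapsto yT_1f_\vartheta(x)$ with $(x,y)\in\mathcal S$. Then $|\mu|\le1$, $\mathbf E\mu^2\ge1/V$, and

$$\mathbf E[\mu(\vartheta)\,yT_1f_\vartheta(x)]\ge\mathbf E\mu^2\qquad\text{for all }(x,y)\in\mathcal S.$$

Put $\lambda=2\log n$ and $w_j^*=\lambda\mu(\vartheta_j)/(K\,\mathbf E\mu^2)$. Then $K\,\mathbf E\|\mathbf w^*\|^2\le\lambda^2V$.

For fixed $(x,y)\in\mathcal S$ we have $yf_{\mathbf w^*}(x)=(\lambda/K)\sum_jZ_j$. The $Z_j$ are independent, with $\mathbf EZ_j\ge1$, $\mathbf EZ_j^2\le V$ and $|Z_j|\le V$. For $c_5\ge1600$ we have $K\ge2\lambda V$. Using $\varphi(z)\le e^{-z}$, and $e^z\le1+z+z^2$ for $|z|\le1$, we obtain

$$\mathbf E\,\varphi(yf_{\mathbf w^*}(x))\le\exp(-\lambda+\lambda^2V/K)\le1/n.$$

In the *third step* we analyze (5). The function $\varphi_t(\mathbf w)=\varphi(Y_tf_{\mathbf w}(\bar X_t))$ is convex. Since $(\varphi')^2\le\varphi$, it satisfies $\|\nabla\varphi_t\|^2\le K\varphi_t$. Hence

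$$K\|\mathbf w^{(t)}-\mathbf w^*\|^2\le K\|\mathbf w^{(t-1)}-\mathbf w^*\|^2-\varphi_t(\mathbf w^{(t-1)})+2\varphi_t(\mathbf w^*).$$

Sum over $t$ and take expectations. Because $(X_t,Y_t)$ is independent of $\mathbf w^{(t-1)}$ and of the inner weights, Jensen's inequality gives

$$\mathbf E\,\varphi(Yf_{\hat{\mathbf w}}(\bar X))\le(2+\lambda^2V)/n.$$

The misclassification probability is at most this quantity divided by $\log2$. □

## B. Proof of Theorem 3

Let $\varrho_0=0$, $\varrho'_\ell=\varrho_{\ell-1}+h_\ell$ and $\varrho_\ell=\varrho'_\ell+s_\ell$. These are the radii of the receptive fields before and after pooling.

*Case 1: $\min(N,2s_\ell+1)\ge8(2\varrho'_\ell+1)$ for some $\ell$.*

Let $\theta$ be the smallest power of two with $\theta\ge2\varrho_\ell'+1$. Put

$$x(u)=1_{\{u_1\bmod4\theta<\theta\}},\qquad y(u)=1_{\{u_1\bmod4\theta<3\theta\}}.$$

Both images contain the same patches of radius $\varrho'_\ell$, and every pooling window of layer $\ell$ covers a full period. So $F^x_\ell=F^y_\ell$, and hence $\Phi(x)=\Phi(y)$.

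Take any $\phi$ and any row, and let $v$ be the variation of $\phi$ along this row. A step of the map $u_1\mapsto u_1+\phi_1(u)$ skips at most $|\phi(u+e_1)-\phi(u)|$ columns. Thus at most $v$ columns are missed, and at least $3N/4-v$ pixels of the row are matched to the value 1. Only $N/4$ pixels of the row have the value 1 in $x$. Hence $\mathcal E(x,y)\ge1/2$, and a) holds.

*Case 2: Case 1 does not occur.*

Then $W_\ell=\min(N,2\varrho_\ell+1)$ satisfies $W_\ell\le9\min(N,2\varrho'_\ell+1)$ for all $\ell$. Since $W_0=1$ and $W_L=N$, some $\ell$ has $W_\ell\ge N^{1/L}W_{\ell-1}$. For this $\ell$,

$$W:=W_{\ell-1}=2\varrho_{\ell-1}+1,\qquad H:=\min(N,2h_\ell+1)\ge N^{1/L}W/18.$$

Choose powers of two $\theta\in[4W,8W)$ and $\theta'\in(H/4,H/2]$. Then $\theta\le\theta'$. Put

$$x(u)=\lfloor u_1/\theta\rfloor\bmod2,\qquad y(u)=\big(\lfloor u_1/\theta\rfloor+\lfloor u_2/\theta'\rfloor\big)\bmod2.$$

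The field $\phi(u)=(\lfloor u_2/\theta'\rfloor\bmod2)\,\theta e_1$ shows that $\mathcal E(x,y)\le\theta/\theta'\le576N^{-1/L}$.

Fix $u,v$. Consider the windows of side $W$ around $u+p$ in $x$ and around $v+p$ in $y$. In each period of $p_1$, at least half of the values make both windows avoid the vertical edges. For such a $p_1$, at least a quarter of each period of $p_2$ makes the two windows constant with opposite values. Whole periods fill at least half of the range of $p\in Q(h_\ell)$ in each coordinate. So at least $1/32$ of all $p\in Q(h_\ell)$ give one window of zeros and one window of ones.

Put $\delta_0=1$ and $\delta_j=(\delta_{j-1}/(32\cdot91k))^2$. Assume (11) both for $(x,y)$ and for the pair of constant images 0 and 1. For the constant pair it gives $\Delta_{\ell-1}\ge\delta_{\ell-1}$.

For $(x,y)$ we conclude that $P_\ell(u,v)\ge\delta_{\ell-1}/32$ for all $u,v$. Repeated use of (11) gives $\min_{u,v}\Delta_j(u,v)\ge\delta_j$ for all $j\ge\ell$. Since $\delta_L\ge(32\cdot91k)^{-2^{L+1}}$, b) holds. □

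## C. Proof of Theorem 4

a) Define $\Delta_\ell$ and $P_\ell$ as in Section 4.2. Lemmas 3 and 5 do not use the form of the layers, so they apply here.

Condition on the layers before $\ell$, and put $Z=\|H_i^x(u)-H_i^y(v)\|^2$. It is a mean of $k$ independent variables in $[0,4]$ with expectation $1-\exp(-2^iP_\ell(u,v)/2)$. It is also at most $2^iP_\ell(u,v)/k$ times a $\chi^2_k$ variable. By the chi-square tail bound and Hoeffding's inequality, except with probability $2e^{-k/400}$,

$$Z\le4\cdot2^iP_\ell(u,v),\qquad\text{and}\qquad Z\ge1/4\ \text{ if }P_\ell(u,v)\ge2^{-i}.$$

Next apply Lemma 2 to the vectors $H^x_i(u),H^y_i(u)$, which lie in the unit ball. Take a union bound over $\ell,i,s,u,v$. With probability at least $1-e^{-c_2k}$, the following three statements hold throughout.

1. $0\le M_{i,j,s}\le1$. In particular the outputs have norm at most 1.
2. $\Delta_\ell(u,v)\le4J\max_{q\in Q(r_\ell)}P_\ell(u+q,v+q)$.
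3. If $P_\ell(u+q,v+q')\ge2^{-i}$ for all $q,q'\in Q(2n_i)$, then $\Delta_\ell(u,v)\ge2^{-i}(364k)^{-2}$. For $\ell=L$, the set $Q(2n_i)$ is replaced by $Q(N)$.

*Upper bound.* Let $1\le\ell<L$ and fix $i,j$. The function $M_s=M_{i,j,s}$ is nondecreasing in $s$. Put $M_s=0$ for $s<0$. Both $M_s(v)$ and $M_s(v+e)$ lie between $M_{s-|e|}(v)$ and $M_{s+|e|}(v)$. Telescoping gives

$$\sum_{s=n_i}^{2n_i}\big(M_s(v+e)-M_s(v)\big)^2\le2|e|.$$

Since $n_i+1\ge2^{-i}r_\ell$, it follows that

$$\|F^y_\ell(v+e)-F^y_\ell(v)\|^2\le2J|e|/r_\ell.$$

This also holds for $\ell=0$. Lemma 3 with $\Lambda=4J$ now gives $R_\ell\le12JN^{1/L}\operatorname{tv}(\phi)$ and $S_\ell\le24J(S_{\ell-1}+R_\ell)$. Hence

$$S_L\le(24J)^{L+1}\big(\operatorname{err}(x,y,\phi)+N^{1/L}\operatorname{tv}(\phi)\big),$$

and $(24J)^{L+1}\le\Gamma$ for large $c_9$.

*Lower bound.* Put $\omega=2(364k)^2\Delta_\ell(u,v)+N^{-3}$. If $\omega<1$, take the largest $i\le J$ with $2^{-i}>(364k)^2\Delta_\ell(u,v)$. Then $2^{-i}\le\omega$. By statement 3 there are $q,q'$ with $P_\ell(u+q,v+q')<\omega$. For $\ell<L$ they satisfy $|q|,|q'|\le2\omega r_\ell$.

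Suppose that $\mathcal E_\ell\le\Gamma_\ell(P_\ell+N^{-3})$ everywhere, with $\Gamma_\ell\ge4$. For $\ell=1$ this holds with $\Gamma_1=4$. If $\ell<L$, then

$$\tilde{\mathcal E}_\ell(u,v)\le2\Gamma_\ell\,\omega+10\,\omega\le5\Gamma_\ell\,\omega,$$

and the last bound is trivial when $\omega\ge1$. By Lemma 5, the hypothesis holds for $\ell+1$ with $\Gamma_{\ell+1}=40(364k)^2\Gamma_\ell$. In the last layer we obtain in the same way

$$\mathcal E(x,y)\le18\,\Gamma_L\,\omega\le\Gamma\big(\|\Psi(x)-\Psi(y)\|^2+N^{-3}\big).$$

b) We use Theorem 5 with the cells of Section 4.7 and with $c_9\ge576$. Assumption 1 forces $C_{\rm Lip}\ge1$, so $\gamma\ge\epsilon^2\ge N^{-3}$. We also have $\epsilon\le D/72$.

For different labels, part a) and Lemma 6 b) give a squared output distance of at least

$$\frac{\rho D^2}{288\,\Gamma}-N^{-3}\ge2\gamma-N^{-3}\ge\gamma.$$

Within a cell, part a) and Lemma 6 a) give a squared output distance of at most

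$$4\Gamma\big(25\epsilon^2+48d^{1/L}\tau\big)\le292\,\gamma/\Gamma\le\gamma/k.\qquad\square$$
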